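# What change-points cost in $\mathcal X$-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a piecewise-stationary $\mathcal X$-armed bandit the reward function is replaced at unknown times. Known results indicate that the agent can match the worst-case rate of an oracle that is told these times. These results give all stationary periods the same regularity. We let every period have its own length, Matérn smoothness and norm, and determine the minimax regret of every such sequence up to logarithmic factors. A period is charged not for its own length, but for the time elapsed since the last period that was at least as complex. As a result, change-points are free if the environment never becomes rougher, and otherwise they can cost a polynomial factor, with sharp exponent $1/6$. We give a strategy that knows none of the parameters and is optimal on all sequences simultaneously, given the regret it accepts on linear functions. We also find the exact frontier of adaptive regret exponents, which is strictly worse than the oracle's.

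## 1 Introduction

An agent who optimises a changing function has to learn it and to notice when it has been replaced. Avanesov [1] argued that on a continuum of arms the second task is asymptotically free. For Matérn rewards with large and well-spaced jumps, his GP-UCB-CPD has the regret bound of GP-UCB restarted at the true change-points.

Other work supports this view under weaker assumptions. Optimal rates with an unknown number of changes are known for finitely many arms [2, 3, 4], for kernels [5] and for Hölder rewards [6]. There are also black-box reductions [7, 8]. The bounds in [1, 3, 6] are sums of stationary rates over the periods. In all these results one function class, or one stationary regret bound, serves for every period. The known obstacles concern gap-dependent rates [9], regret on a single interval [10], or adversaries that react to the agent [11].

A change of regime need not preserve regularity, however, and regularity is rarely known. Even without changes, unknown smoothness has a polynomial cost [12, 13, 14, 15], and Hadiji [13] found the optimal trade-offs for Hölder rewards. We ask whether change-points are still free once each period has its own regularity.

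Formally, let $\mathcal X=[0,1]^d$. Before the game, the environment fixes continuous functions $f_1,\dots,f_K:\mathcal X\to[-1,1]$ and the lengths of $K$ consecutive periods, of total length at most $T$, where $T\ge2$. Let $\varkappa(t)$ be the period containing step $t$. The agent plays $X_t$ and observes
$$y_t=f_{\varkappa(t)}(X_t)+\varepsilon_t,$$
where the noise is i.i.d. and centered. With $f_i^*=\max f_i$, the regret is
$$R=\sum_t\big(f^*_{\varkappa(t)}-f_{\varkappa(t)}(X_t)\big).$$
We assume nothing about the size of the jumps or their spacing. Our contributions are as follows.

- We give a formula for the minimax regret of every sequence of lengths, smoothness indices and norms (Corollary 3.1).
- The formula exceeds the oracle's regret by at most a factor of order $T^{1/6}$, and this exponent is sharp. The factor is at most logarithmic if the environment never becomes rougher (Corollary 3.2).
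- One strategy, which uses $T$ only through $\log T$, adapts to all these sequences. Its cost of adaptation is necessary on each of them (Theorems 3.1 and 3.2).
- We characterise the attainable bounds of the form $\sum_iT_i^{\theta(\alpha_i)}$, where period $i$ has length $T_i$ and smoothness $\alpha_i$. None of Hadiji's nontrivial optimal rate functions remains attainable (Corollary 3.3).

Section 2 describes the strategy and Section 3 states the results. Section 4 evaluates them on examples, and Section 5 lists open questions. The proofs are in the appendices.

## 2 The proposed strategy

The strategy has three parts: a stationary learner (Section 2.1), a rule that decides when to run it (Section 2.2), and a procedure that combines the runs (Section 2.3). Throughout,
$$\lambda=6\sqrt{\log T},\qquad r=\lceil\log T\rceil,\qquad q=\binom{r+d}{d},\qquad \Lambda=220\,q^2\lambda^2 .$$

### 2.1 Background: elimination with local polynomials

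The learner combines phased elimination [16] with local polynomials [14] and barycentric spanners [17].

Every nonempty compact $A\subset\mathcal X$ has a *spanner*. This consists of at most $q$ points $z_j\in A$ and continuous weights $w_j:A\to[-1,1]$ such that $P=\sum_jw_jP(z_j)$ on $A$ for every polynomial $P$ of degree at most $r$. To obtain one, choose points whose monomial vectors have maximal determinant in the span of all such vectors, and apply Cramer's rule.

**Algorithm 1: ELIM$(D,h)$.** The run stops after $\ell=D/h^2$ steps.

1. Cut $\mathcal X$ into $\lfloor D^{1/d}\rfloor^d$ equal closed cubes $Q$, and set $A_Q=Q$.
2. For $\eta=1,\frac12,\frac14,\dots,h$:
   - For each nonempty $A_Q$, play every point $z_j$ of a spanner $\lceil\lambda^2/\eta^2\rceil$ times. Let $\bar y_j$ be the average reward, and put $\hat f=\sum_jw_j\bar y_j$ on $A_Q$.
   - Keep in each $A_Q$ the points where $\hat f$ is within $6q\eta$ of its maximum over all cubes.
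3. Play any remaining point until the run stops.

### 2.2 The betting rule

A *gambler* is a pair $(D,h)$ with $D\in\{1,2,4,\dots\}$, $h\in\{1,\frac12,\frac14,\dots\}$ and $\ell=D/h^2\le T$. Its *stake* is
$$b=\Lambda\ell h=\Lambda\sqrt{D\ell}.$$
There are $M\le(1+\log_2T)^2$ gamblers.

Time is divided into *cycles* of $M+1$ steps: a control step, followed by one step for each gambler. The $k$-th *block* of a gambler consists of cycles $(k-1)\ell+1,\dots,k\ell$. In a block the gambler may run ELIM$(D,h)$, and the run may *win*, as defined in Section 2.3.

The only tuning parameter is a *budget*, meaning a non-increasing function $c$ on the positive integers with $c(t)\ge t^{-1/2}$. The main example is $c(t)=t^{m-1}$ with $m\in[\frac12,1]$.

No run is started in block 1. In block $k\ge2$ a run is started with probability
$$p_k=\max\{\pi_k,\sigma_k\},\qquad \pi_k=\min\Big\{1,\frac{c(k\ell)}h\Big\},\qquad \sigma_k=\min\Big\{\frac1{\sqrt{n_k}},\frac{W_k}{n_k}\Big\}.\tag{2.1}$$
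Here $n_k$ is $k$ minus the index of this gambler's last won block, and $W_k$ is the largest value of $1/p_j$ over its won blocks $j<k$. Before the first win, $n_k=k$ and $W_k=0$.

### 2.3 The Bankroll algorithm

The strategy keeps a distribution $\nu$ on $\mathcal X$, together with a level $\gamma$ that it believes $\nu$ to earn. A run pays $\gamma$ for each step and collects the reward.

**Algorithm 2: Bankroll.** Start with any point mass $\nu$, with $\gamma=-1$, and with an empty list `shortfall`. In each cycle:

1. *Control step.* Play $X\sim\nu$ and append $\gamma-y$ to `shortfall`.
2. *Gamblers.* For each gambler:
   - If its block $k\ge2$ begins, start a fresh run of ELIM$(D,h)$ with probability $p_k$. The run has balance $0$.
   - If a run is in progress, perform its next step and add $y-\gamma$ to its balance. Abandon the run if the balance is below $-2b$.
   - If no run was in progress, play $X\sim\nu$ and ignore the reward.
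3. *Reset.* If for some $u$ the last $u$ entries of `shortfall` sum to more than $\lambda\sqrt u$, set $\gamma=-1$ and empty the list.
4. *Settlement.* For each run that has just completed its block without being abandoned:
   - The block is *won* if the balance is at least $2b$.
   - Let $\bar y$ be the run's average reward. If no reset occurred in the block and $\bar y-\Lambda h>\gamma$, set $\gamma=\bar y-\Lambda h$ and let $\nu$ be the empirical distribution of the run's actions.

**Remark 2.1.** Several ingredients are borrowed. The term $n_k^{-1/2}$ is the square-root exploration rule of [1], applied to random runs at many scales as in [2, 7]. Reusing an empirical distribution as an arm comes from [13]. Increasing exploration after observed improvements is used in [4].

The new ingredient is the weight $1/p_k$. An improbable win permits much further exploration, but its probability cancels its weight. The expected cost of that exploration is then controlled by the regret the agent was already suffering. This is why the strategy never has to estimate the smoothness.

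## 3 Theoretical analysis of Bankroll

For the upper bounds we assume $\mathbb Ee^{s\varepsilon_t}\le e^{s^2/2}$ for all $s$. For the lower bounds, and hence for the two-sided statements, the noise is standard Gaussian.

Let $\|\cdot\|_\alpha$ be the RKHS norm of the Matérn kernel with smoothness $\alpha$ and a fixed lengthscale. For $F\ge1$ put
$$\mathcal F(\alpha,F)=\{f:\ \|f\|_\alpha\le F,\ \|f\|_\infty\le1\}.$$
All smoothness indices lie in a compact set $\mathsf A\subset(0,\infty)$, which the strategy does not know. The constants $C$, and those in $\lesssim$ and $\asymp$, depend only on $d$, $\mathsf A$ and the lengthscale. The notations $\tilde O$ and $\tilde\Theta$ also hide a power of $\log T$ that depends only on $d$.

**Definition 3.1 (Profile).** A profile is a sequence $\mathcal P=(T_i,\alpha_i,F_i)_{i\le K}$ with integers $T_i\ge1$. We write $\tau_i=T_1+\dots+T_i$ and $\tau_0=0$, and require $\tau_K\le T$. An environment is *admissible* for $\mathcal P$ if its $i$-th period lasts at most $T_i$ steps, possibly none, and $f_i\in\mathcal F(\alpha_i,F_i)$. For a given strategy, $\mathcal R(\mathcal P)$ is the supremum of $\mathbb ER$ over admissible environments.

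The lengths are upper bounds because exact lengths would disclose the change-points.

A model of dimension about $D$ approximates period $i$ with error of order
$$a_i(D)=\min\{1,F_iD^{-\alpha_i/d}\}.$$

**Definition 3.2 (Exposure).** Assign a power of two $D_i\ge1$ to each period. Let $i^-$ be the largest $j<i$ with $D_j\ge D_i$, or $0$ if there is none. The *exposure* of period $i$ is $E_i=\tau_i-\tau_{i^-}$. Minimising over all assignments, put
$$U(\mathcal P)=\min\sum_{i=1}^K\Big(T_i\,a_i(D_i)+\sqrt{D_iE_i}\Big),$$
$$U_c(\mathcal P)=\min\Big\{\sum_{i=1}^K\Big(T_i\,a_i(D_i)+\sqrt{D_iE_i}\Big)+\max_i\frac{D_i}{c(\tau_i)}\Big\}.$$

Replacing $E_i$ by $T_i$ in $U$ gives the sum of the stationary minimax rates (see [18]). We denote it by $U^\circ(\mathcal P)=\sum_iU_i^\circ$, where
$$U^\circ_i=\min_D\Big(T_ia_i(D)+\sqrt{DT_i}\Big)\asymp\min\Big\{T_i,\ F_i^{\frac d{2\alpha_i+d}}\,T_i^{\frac{\alpha_i+d}{2\alpha_i+d}}\Big\}.$$

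**Theorem 3.1.** Run Algorithm 2 with budget $c$. For every profile,
$$\mathcal R(\mathcal P)=\tilde O\Big(\sum_{t\le\tau_K}c(t)+U_c(\mathcal P)\Big).$$
On a stationary linear function bounded by $1$, the expected regret of the first $t\le T$ steps is $\tilde O\big(\sum_{s\le t}c(s)\big)$.

**Theorem 3.2.** Consider any profile and any strategy, which may know the profile.

(a) We have $\mathcal R(\mathcal P)\gtrsim U(\mathcal P)/\log^3T$.

(b) Let $c$ be a budget. Suppose that on every stationary linear function bounded by $1$, the expected regret of the first $t$ steps is at most $t\,c(t)$ for all $t\le\tau_K$. Then $\mathcal R(\mathcal P)\gtrsim U_c(\mathcal P)/\log^3T$.

The proofs are in Appendices A and C. To compare the two theorems, take $c(t)=t^{m-1}$. Bankroll then has regret $\tilde O(t^m)$ on linear functions. No strategy with this property does better on any profile, apart from logarithmic factors and the accepted term $\tau_K^m$.

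**Corollary 3.1 (Minimax regret).** For every profile, the infimum of $\mathcal R(\mathcal P)$ over all strategies is $\tilde\Theta(U(\mathcal P))$. For an oracle that is told the change-points, it is $\tilde\Theta(U^\circ(\mathcal P))$.

**Corollary 3.2 (The price of change-points).** For every profile,
$$U^\circ\le U\lesssim T^{1/6}\,U^\circ .$$
If $\alpha_i$ is non-decreasing and $F_i$ is non-increasing in $i$, then $U\lesssim U^\circ\log T$.

Finally we consider bounds that add one term per period, as in [1]. Call $\theta:(0,\infty)\to[0,1]$ *attainable* if there are strategies, one for each $T$, with the following property. For every finite $\mathsf A$, every $F\ge1$ and every $\eta>0$ there is a $C'$ such that
$$\mathcal R(\mathcal P)\le C'\,T^\eta\sum_iT_i^{\theta(\alpha_i)}$$
for all $T$ and all profiles with $\alpha_i\in\mathsf A$ and $F_i\le F$.

**Corollary 3.3 (The adaptive frontier).** Let $m=\inf\theta$. Then $\theta$ is attainable if and only if $m>\frac12$ and, for all $\alpha$,
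$$\theta(\alpha)\ge\theta_m(\alpha):=\max\Big\{m,\ \frac{md}{md+(2m-1)\alpha}\Big\}.$$
An oracle that is told only the change-points attains, for every $m\in[\frac12,1]$,
$$\theta^\circ_m(\alpha)=\max\Big\{m,\ 1-\frac{m\alpha}{\alpha+d}\Big\}.$$

The corollaries are proved in Appendix D.

We now compare with earlier results. In the setting of [1], all periods share a known $\alpha$ and a norm bound. The choice $m=\frac{\alpha+d}{2\alpha+d}$ gives $\theta_m(\alpha)=m$, and Bankroll has regret $\tilde O(\sum_iT_i^m)$. This matches the lower bound quoted in [1], with no condition on jumps or spacing. So the conclusion of [1] is correct for homogeneous environments, in line with [5, 6].

It fails in general. The functions $\theta_m^\circ$ are the optimal stationary trade-offs of [13], written in dimension $d$. Direct calculation gives
$$\theta_m(\alpha)>\theta^\circ_m(\alpha)\quad\text{whenever}\quad\frac{\alpha+d}{2\alpha+d}>m,$$
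that is, on every class rougher than the one the budget is tuned for. Moreover, the oracle can have exponents that tend to $\frac12$ as $\alpha\to\infty$, and the agent cannot.

**Remark 3.1.** The upper bound is a black-box reduction. Lemma A.2 uses only a bound on the expected stationary regret of the learners. It needs no confidence sets and no structure on $\mathcal X$.

## 4 Examples

The following rates are computed from Section 3; we report no simulations. For two periods with $T_2\le T_1$,
$$U\asymp U_1^\circ+\min_D\Big(T_2\,a_2(D)+\sqrt{DT_1}\Big),$$
because either $D_1\ge D_2$ or $E_2\ge T_1$.

**The order of the periods matters.** Let $d=1$ and $F_1=F_2=1$. Take a Matérn-$\frac52$ period of length about $T/2$, followed by a Matérn-$\frac12$ period of length about $T^{7/9}$. Up to logarithms, the oracle's regret is $T^{21/36}$ and the minimax regret is $T^{23/36}$. In the opposite order both are $T^{21/36}$.

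**The exponent $1/6$ is sharp.** Let both periods have smoothness $\alpha>d$, and write $\beta=\frac{\alpha+d}{2\alpha+d}$. Take $T_1\asymp T$, $F_1=1$, $T_2\asymp T^{2/3}$ and $F_2=T^{\alpha/(3d)}$. Then $a_2(D)=1$ for $D\le T^{1/3}$, so $U\asymp T^{2/3}$. In contrast, $U^\circ\asymp T^\beta+T^{(1+\beta)/3}\asymp T^\beta$. The ratio has exponent $\frac23-\beta$, which tends to $\frac16$ as $\alpha\to\infty$.

**The two costs compound.** Let $d=1$, and require the optimal exponent $m=\frac7{12}$ on Matérn-$\frac52$ periods. The resulting exponent on Matérn-$\frac12$ periods is as follows.

| The agent is told | Exponent |
|---|---|
| change-points and smoothness | $3/4$ |
| change-points only | $29/36$ |
| neither | $7/8$ |

## 5 Future work

We have determined the price of unknown change-points for every Matérn profile, up to logarithms. Several questions remain.

- The guarantees hold in expectation. Rule (2.1) relies on rare events with large weights, so the high-probability rates may differ.
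- The hard environments have small jumps, and some have short periods. It is open how $U$ changes under the joint conditions on jump size and spacing used in [1].
- The analysis needs exact stationarity within periods. Extensions to drift, or to significant shifts [3, 6], would be useful.
- We have not optimised the logarithmic factors or the running time.

## A Proof of Theorem 3.1

We first record two deterministic properties of rule (2.1). Sums over $k$ range over the blocks $k\ge2$ that begin before the game ends.

**Lemma A.1.** The following hold for every gambler and every outcome.

(a) $\displaystyle\sum_kp_k\le2\sum_k\pi_k+(3+\log T)\sum_{k\text{ won}}\frac1{p_k}$.

(b) If $k_1<\dots<k_J$ are any won blocks and $k_0=0$, then
$$\sum_{j=1}^J\frac1{p_{k_j}}\le\frac2{\pi_{k_J}}+2\sum_{j=1}^J\sqrt{k_j-k_{j-1}}.$$

*Proof.* (a) We have $p_k\le\pi_k+\sigma_k$, and $\sigma_k=0$ up to and including the first win. Consider the $n_k$ blocks that follow one win, up to and including the next win $k$. Over these blocks the $\sigma$'s sum to at most $2\sqrt{n_k}$.

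If $p_k=\sigma_k$, then $2\sqrt{n_k}\le2/p_k$. Otherwise $p_k=\pi_k$, and $2\sqrt{n_k}\le n_k\pi_k+1/p_k$. Since $\pi$ is non-increasing, $n_k\pi_k$ is at most the sum of the $\pi$'s over the same blocks.

After the last win, the $\sigma$'s sum to at most $(1+\log T)\max_{k\text{ won}}1/p_k$. Adding these bounds gives (a).

(b) We have $n_{k_j}\le k_j-k_{j-1}$, so it suffices to bound the terms with $1/p_k>2\sqrt{n_k}$. For such a term, $\sigma_k<1/(2\sqrt{n_k})$. Hence $W_k<\sqrt{n_k}/2$, and so $1/p_k>4W_k$. Each of these terms therefore exceeds four times the previous one, and the last is at most $1/\pi_{k_J}$. ∎

**Lemma A.2.** Let period $i$ last at most $T_i$ steps. Fix powers of two $D_i$ and numbers $e_i\ge0$. Suppose that for every gambler $(D_i,h)$ with $h\ge e_i$, an uninterrupted run on $f_i$ has expected regret at most $b/2$. Then, with $S=\sum_i\sqrt{D_iE_i}$,
$$\mathbb ER=\tilde O\Big(\sum_{t\le\tau_K}c(t)+\sum_iT_ie_i+S+\max_i\frac{D_i}{c(\tau_i)}\Big).$$

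*Proof.* Write $f(\nu)=\int f\,d\nu$, and let $\gamma_s$ be the level used during cycle $s$. Define the *deficit*
$$\delta_s=\max_{t\in\text{cycle }s}\big(f^*_{\varkappa(t)}-\gamma_s\big)_+\in[0,2],\qquad Z=\sum_s\delta_s .$$
We bound the regret in terms of $Z$, and then bound $Z$.

Call a cycle *pure* if it is complete and lies in one period. At most $K$ cycles are not pure, and $K\le\sum_i\sqrt{D_iT_i}\le S$.

Let $\Omega$ be the event that, for every interval of $u$ cycles, the following sums are at most $\lambda\sqrt u$ in absolute value:

- the sum of the noise over the steps of any one gambler;
- the sum of $y_t-f_{\varkappa(t)}(\nu)$ over the control steps.

The summands are conditionally sub-Gaussian with variance proxy at most $2$, and there are at most $T^2$ sums. Thus $\mathbb P(\Omega^c)\le2T^2e^{-\lambda^2/4}=2T^{-7}$. On $\Omega$, the noise in any initial part of a run sums to at most $\lambda\sqrt\ell\le b$ in absolute value.

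We also use the following fact.

> **(I)** Fix a gambler and a block, and condition on the history before the block. The levels $\gamma_s$ and the resets in this block are independent of the gambler's starting coin, of its internal randomness, and of the noise at its steps.

Indeed, the gambler affects the rest of the algorithm only at settlement, which comes after the last reset test of the block.

*Step 1: on $\Omega$, the pure cycles of a period contain at most one reset.* Suppose a reset occurs in a pure cycle of period $i$. Immediately afterwards, $\gamma=-1\le f_i(\nu)$. Any run adopted in a later pure cycle of this period began after the reset, so it saw only $f_i$. Its empirical distribution $\nu'$ therefore satisfies $f_i(\nu')\ge\bar y-\Lambda h$. Hence $\gamma\le f_i(\nu)$ continues to hold, and on $\Omega$ the test cannot fire again in these cycles.

The pure cycles of a period thus form at most two *stretches*. On each stretch $\gamma_s$ is non-decreasing, and only the last cycle can contain a reset.

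*Step 2: the regret is bounded by the deficit and the stakes.* At steps where $X_t\sim\nu$, replace $f(X_t)$ by $f(\nu)$. This does not change the expected regret. We work on $\Omega$.

Take a stretch of period $i$ and remove its last cycle. The test did not fire on the remaining window, so $\sum(\gamma_s-f_i(\nu))\le2\lambda\sqrt{T_i}$ over that window. The control steps of the stretch therefore cost at most $\sum\delta_s+2\lambda\sqrt{T_i}+2$. In a pure cycle, the step of a gambler without a run costs the same as the control step.

Before its last step, a run has balance at least $-2b$. Apply the identity
$$f^*-f(X_t)=(f^*-\gamma)+(\gamma-y_t)+\varepsilon_t$$
to its earlier steps. The run costs at most $\sum\delta_s+3b+2\le\sum\delta_s+4b$, where the sum is over its block. Altogether,
$$\mathbb ER=\tilde O(\mathbb EZ+S)+4\sum_{\text{gamblers}}b\;\mathbb E\sum_kp_k .\tag{A.1}$$

*Step 3: the stakes are bounded by the deficit.* Fix a gambler. Every block in the sum has $(k-1)\ell\le\tau_K$, so
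$$b\sum_k\pi_k\le\Lambda\sum_k\ell\,c(k\ell)\le\Lambda\sum_{t\le\tau_K}c(t).$$

Let $I_k$ indicate that a run starts in block $k$, and let $Z_k$ be the sum of $\delta_s$ over that block. On $\Omega$ the final balance is at most $Z_k+b$, so a win implies $b\le I_kZ_k$. By (I), $\mathbb E[I_kZ_k/p_k]=\mathbb EZ_k$.

Over complete blocks we always have $\sum_kb/p_k\le\Lambda T^2$, so the event $\Omega^c$ contributes at most $\Lambda$ in expectation. Hence
$$\mathbb E\sum_{k\text{ won}}\frac b{p_k}\le\mathbb EZ+\Lambda .$$
Together with Lemma A.1(a) and (A.1), this gives
$$\mathbb ER=\tilde O\Big(\sum_{t\le\tau_K}c(t)+S+\mathbb EZ\Big).\tag{A.2}$$

*Step 4: reduction of the deficit to ripe blocks.* Call a block $k\ge2$ of the gambler $(D,h)$ *ripe* if:

- it consists of pure cycles of a period $i$ with $D_i=D$ and $e_i\le h$;
- it contains no reset;
- $\delta_s>4\Lambda h$ throughout the block.

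Put $h_i=\max\{e_i,\sqrt{D_i/T_i}\}$. For each dyadic $h\in[h_i,1]$, the pair $(D_i,h)$ is a gambler with $\ell\le T_i$. Every pure cycle of period $i$ satisfies
$$\delta_s\le8\Lambda h_i+\sum_{\text{dyadic }h\in[h_i,1]}8\Lambda h\,\mathbf 1\{\delta_s>4\Lambda h\}.$$
Within a stretch, the cycles with $\delta_s>4\Lambda h$ form an interval. Every block that meets this interval is ripe, except possibly the first and the last. Since $\ell h\le\sqrt{D_iT_i}$, on $\Omega$ we obtain
$$Z\le2K+8\Lambda\sum_iT_ih_i+32\Lambda MS+8\sum_{\text{gamblers}}b\cdot\#\{\text{ripe blocks}\}.\tag{A.3}$$

*Step 5: counting ripe blocks.* Fix a gambler, and let $\chi_k$ indicate that block $k$ is ripe. For a block that meets the first, deterministic, condition of ripeness, let $G_k$ indicate that an uninterrupted run with this block's noise would have regret at most $b$. Set $G_k=0$ for the other blocks. Markov's inequality and (I) give
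$$\mathbb E\chi_k\le2\,\mathbb E[\chi_kI_kG_k/p_k].\tag{A.4}$$

Suppose that $\Omega$ holds and $\chi_kI_kG_k=1$. The run loses at most $b$ to regret and at most $b$ to noise, so it is never abandoned. Its final balance is at least $4\Lambda h\ell-2b=2b$, so it wins. Also $\bar y\ge f_i^*-2\Lambda h$, so $\gamma\ge f_i^*-3\Lambda h$ after settlement. No later block of this gambler in the same stretch is ripe. Each period therefore contains at most two such blocks.

Let $k_1<\dots<k_J$ be all these blocks, let $t_j$ be the last step of block $k_j$, and put $t_0=0$. By Lemma A.1(b),
$$\sum_j\frac b{p_{k_j}}\le\frac{2b}{\pi_{k_J}}+2\Lambda\sum_j\sqrt{D(t_j-t_{j-1})}.$$
If block $k_J$ lies in period $i$, then $\ell\le T_i$ and $k_J\ell\le\tau_i$. Hence
$$\frac b{\pi_{k_J}}=\Lambda\max\Big\{\sqrt{D\ell},\frac D{c(k_J\ell)}\Big\}\le\Lambda\Big(S+\frac{D_i}{c(\tau_i)}\Big).$$

For the remaining sum, add to the points $t_j$ the actual endpoints of all periods with $D_i\ge D$. By subadditivity of the square root, this can only increase the sum. The gap between consecutive endpoints that ends with period $i$ has length at most $E_i$, and the points $t_j$ cut it into at most three pieces. Therefore
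$$\sum_j\sqrt{D(t_j-t_{j-1})}\le\sum_{i:D_i\ge D}\sqrt{3DE_i}\le\sqrt3\,S.$$

As in Step 3, the event $\Omega^c$ contributes $O(\Lambda)$. By (A.4),
$$b\,\mathbb E\#\{\text{ripe blocks}\}=\tilde O\Big(S+\max_i\frac{D_i}{c(\tau_i)}\Big).$$
Substitute this into (A.3), use $\sum_iT_ih_i\le\sum_iT_ie_i+S$, and apply (A.2). ∎

*Proof of Theorem 3.1.* We may assume $r\ge\max\mathsf A$, since otherwise $T$ is bounded by a constant. By Lemmas E.1 and B.1, Lemma A.2 applies to every assignment, with $e_i=Ca_i(D_i)$. Minimising over assignments gives the first claim.

For a linear function, take $K=1$, $T_1=t$, $D_1=1$ and $e_1=0$. The second claim follows from $\sqrt t+1/c(t)\le2\sqrt t\le2\sum_{s\le t}c(s)$. ∎

## B Analysis of the elimination rule

**Lemma B.1.** Let $(D,h)$ be a gambler. Suppose that on each cube of Algorithm 1, the function $f:\mathcal X\to[-1,1]$ is within $h$ of a polynomial of degree at most $r$. Then ELIM$(D,h)$ has expected regret at most $b/2$ on $f$.

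*Proof.* A completed average $\bar y_j$ is within $\eta$ of its mean except with probability $2e^{-\lambda^2/2}$. There are at most $T$ such averages, so failures contribute at most $1$ to the expected regret.

If there is no failure, then on every active set
$$|\hat f-f|\le q(\eta+h)+h\le3q\eta.$$
Hence a maximiser is never removed, and every point that survives phase $\eta$ has regret at most $12q\eta$.

Phase $\eta$ thus has at most $2Dq\lambda^2/\eta^2$ steps, each with regret at most $24q\eta$. All phases together cost at most $96q^2\lambda^2D/h$, and the remaining steps cost at most $12qh\ell$. Since $D/h=\ell h\ge1$, the total is at most $110q^2\lambda^2\ell h=b/2$. ∎

## C Proof of Theorem 3.2

The construction hides a bump in space, as in [12, 18], and in time, as in [9]. A covering argument then shows that such constructions account for all of $U$.

For $D\ge2$ and $h>0$, Lemma E.2 provides disjoint sets $Q_1,\dots,Q_D$ and functions $g_0,\dots,g_D$ with the following properties.

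- The function $g_0$ is linear. Under $g_0$, a step in $\bigcup_kQ_k$ has regret at least $h$.
- For $k\ge1$ we have $|g_k-g_0|\le3h\,\mathbf 1_{Q_k}$. Under $g_k$, a step outside $Q_k$ has regret at least $h$.
- For a constant $\kappa\in(0,\frac13]$, the function $g_0$ belongs to all our classes if $h\le\kappa$. All the $g_k$ belong to $\mathcal F(\alpha_i,F_i)$ if $h\le\kappa a_i(D)$.

**Lemma C.1.** Let $s\ge1$, and let $\mathcal J\subseteq\{s,\dots,H\}$ have $n\ge1$ elements. The *null game* lasts $H$ steps and has mean reward $g_0$. For $0\le u<s$ and $1\le k\le D$, the game $(u,k)$ lasts $H-u$ steps and has mean reward $g_k$ on $\mathcal J-u$ and $g_0$ elsewhere.

For any strategy, let $\rho_0$ be its expected regret in the null game, and let $\rho_1$ be its expected regret averaged over $(u,k)$.

(a) If $\rho_0\,nh\le D\max\{n,s\}/36$, then $\rho_1\ge nh/4$.

(b) If $(nh)^2\le D\max\{n,s\}$, then $(\rho_0+\rho_1)/2\ge nh/72$.

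*Proof.* Let $x_{t,k}$ be the probability that $X_t\in Q_k$ in the null game. Then $h\sum_{t,k}x_{t,k}\le\rho_0$. By the chain rule, the Kullback–Leibler divergence of the null law from the law of game $(u,k)$, over the first $H-u$ steps, is at most $\frac92h^2\sum_{t\in\mathcal J-u}x_{t,k}$.

A given $t$ lies in $\mathcal J-u$ for at most a fraction $n/\max\{n,s\}$ of the shifts. Under the hypothesis of (a), the average divergence is therefore at most
$$\frac{9\,nh\rho_0}{2D\max\{n,s\}}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$.

Consider the fraction of the steps of $\mathcal J-u$ that are spent in $Q_k$. Its expectation, averaged over $(u,k)$, is at most $1/D\le\frac12$ in the null game. It is thus at most $\frac34$ in the games $(u,k)$. This proves (a).

For (b), either $\rho_0>nh/36$ or part (a) applies. ∎

From now on, $D\ge2$ and $N\le\tau_K$ range over powers of two. For $j\ge1$ define the *window* $V_{N,j}=[jN,(j+1)N)$, and define the *load* of a window by
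$$w_D(V)=\sum_{i:\tau_i\in V}T_ia_i(D).$$
With $N^+=\min\{2N,\tau_K\}$, put
$$\Psi=\max_{D,N}\sum_{j\ge1}\min\big\{w_D(V_{N,j}),\sqrt{DN}\big\},\qquad \Psi_c=\max_{D,N}\min\Big\{w_D(V_{N,1}),\frac D{c(N^+)}\Big\}.$$
We allow $c\equiv\infty$, in which case $U_c=U$ and $\Psi_c=0$.

**Lemma C.2.** $U_c\lesssim(\Psi+\Psi_c)\log^2T+U^\circ$.

*Proof.* Call $V_{N,j}$ *$D$-heavy* if its load is at least $\sqrt{DN}$ and, when $j=1$, also at least $D/c(N^+)$. Let $D_i$ be the largest $D$ for which every window containing $\tau_i$ is $D$-heavy, and let $D_i=1$ if there is no such $D$.

Each $\tau_i$ lies in some window $V_{N,1}$, whose load is less than $2N$. Hence $D_i\le4T$, and only $O(\log^2T)$ pairs $(D,N)$ occur below. We bound the three parts of $U_c$ for this assignment.

*Approximation terms.* The point $\tau_i$ lies in a window that is not $2D_i$-heavy, and $a_i(D_i)\lesssim a_i(2D_i)$. For fixed $(D,N)$, the windows that are not heavy have total load at most $\Psi+\Psi_c$. Thus $\sum_iT_ia_i(D_i)\lesssim(\Psi+\Psi_c)\log^2T$.

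*Exposure terms.* Periods with $D_i=1$ have $E_i=T_i$, so they contribute at most $\sum_i\sqrt{T_i}\le U^\circ$.

For any other period, let $N_i$ be the largest power of two not exceeding $E_i$. Since $N_i\le\tau_i$, the point $\tau_i$ lies in a window of length $N_i$, and this window is $D_i$-heavy. If $i<i'$ have the same pair $(D_i,N_i)$, then $\tau_{i'}-\tau_i\ge E_{i'}\ge N_i$, so their windows differ. As $\sqrt{D_iE_i}\le\sqrt{2D_iN_i}$, each pair contributes at most $\sqrt2\,\Psi$.

*The budget term.* If $D_i=1$, then $1/c(\tau_i)\le\sqrt{\tau_K}\le U^\circ$. Otherwise the window $V_{N,1}$ containing $\tau_i$ is $D_i$-heavy, and so $D_i/c(\tau_i)\le D_i/c(N^+)\le\Psi_c$. ∎

*Proof of Theorem 3.2.* Write $\mathcal R=\mathcal R(\mathcal P)$. By Lemma C.2, the following three steps suffice.

*Step 1: $U^\circ\lesssim\mathcal R$.* Let $D_i^\circ\ge1$ be the largest power of two with $\sqrt{D_i^\circ T_i}\le T_ia_i(D_i^\circ)$. Then $D_i^\circ\le T_i$. Monotonicity and the bound $a_i(D)\lesssim a_i(2D)$ give
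$$U_i^\circ\asymp T_ia_i(D_i^\circ)\asymp\sqrt{D_i^\circ T_i}.\tag{C.1}$$

For period $i$, use Lemma C.1 with $H=n=T_i$, $s=1$, $D=2D_i^\circ$ and $h=\kappa a_i(D)$. Then $(nh)^2\le Dn$. Independently for each period, choose the null game with probability $\frac12$, and otherwise a uniformly random alternative.

Conditionally on the past, Lemma C.1(b) shows that period $i$ costs at least $nh/72\gtrsim U_i^\circ$. The lengths are fixed in this construction, so the bound also holds for the oracle.

*Step 2: $\Psi\lesssim\mathcal R\log T$.* Fix $(D,N)$. The map $w\mapsto\min\{w,\sqrt{DN}\}$ is subadditive, so we may treat groups of periods separately.

Call period $i$ *long* if $T_i>N/2$, and *short* otherwise. A long period contributes at most
$$\min\{T_ia_i(D),\sqrt{2DT_i}\}\le\sqrt2\,U_i^\circ.$$
The periods with $a_i(D)<1/T$ contribute at most $1$ in total. Step 1 covers both contributions.

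Group the remaining short periods by the dyadic $\eta$ with $\eta\le a_i(D)<2\eta$, and by the parity of the index $j$ of their window. There are $O(\log T)$ groups. Fix one, and let $n_j$ be the total length of its periods that end in $V_{N,j}$. It suffices to prove
$$\sum_j\min\{n_j\eta,\sqrt{DN}\}\lesssim\mathcal R.\tag{C.2}$$

Set $h=\kappa\eta$. Start from the environment with full lengths $T_i$ in which every period carries $g_0$. For each $j$ with $n_j>0$, let $\mathcal J_j$ consist of the first
$$n_j'=\min\big\{n_j,\lfloor\sqrt{DN/2}/h\rfloor\big\}$$
steps of the group's periods that end in $V_{N,j}$. If $\mathcal J_j$ ends inside a period, delete the rest of that period.

Let *stage $j$* run from the original step $(j-1)N+1$ to the end of $\mathcal J_j$. The stages are disjoint, because their indices have the same parity. The first $N/2$ steps of stage $j$ precede $\mathcal J_j$, because the periods in the group are short.

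Independently for each stage, with probability $\frac12$ leave it unchanged. Otherwise draw $u\in\{0,\dots,N/2-1\}$ and $k\in\{1,\dots,D\}$ uniformly, delete the first $u$ steps of the stage, and assign $g_k$ to the periods that make up $\mathcal J_j$. Every resulting environment is admissible.

Conditionally on everything before it, stage $j$ is the mixture in Lemma C.1(b), with $s=N/2$. It therefore costs at least $n_j'h/72\gtrsim\min\{n_j\eta,\sqrt{DN}\}$. Summing over the stages proves (C.2).

*Step 3: under the hypothesis of (b), $\Psi_c\lesssim\mathcal R\log T$.* Fix $(D,N)$, and discard the periods with $a_i(D)<1/T$ as before. At most two long periods end in $V_{N,1}$. Let each form its own group, and group the short periods ending there by dyadic size of $a_i(D)$.

Fix one of these $O(\log T)$ groups. Let $\mathcal J$ be its set of steps, let $n=|\mathcal J|$, and let $\eta$ be its smallest value of $a_i(D)$. The load of the group is at most $2n\eta$.

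Apply Lemma C.1 from step 1, with $H=\max\mathcal J\le N^+$ and with all later periods empty. Take $s=1$ for a long period and $s=N/2$ for a group of short periods. In both cases $\max\{n,s\}\ge N/2$. Choose
$$h=\min\Big\{\kappa\eta,\ \frac D{144\,n\,c(N^+)}\Big\}.$$
The null game is a stationary linear function, so $\rho_0\le2Nc(N^+)$. Hence $\rho_0nh\le DN/72$. The alternatives are admissible, and Lemma C.1(a) gives
$$\mathcal R\ge\frac{nh}4\gtrsim\min\Big\{n\eta,\frac D{c(N^+)}\Big\}.$$
Summing over the groups completes the proof. ∎

## D Proofs of the corollaries

For any assignment and any fixed $D$, the index ranges $(i^-,i]$ of the periods with $D_i=D$ are disjoint. Consequently,
$$\sum_{i:D_i=D}E_i^m\le\sum_jT_j^m\qquad(0<m\le1).\tag{D.1}$$

*Proof of Corollary 3.1.* The lower bounds are Theorem 3.2(a) and Step 1 of its proof.

For the upper bound, take an assignment that attains $U$. Along the chain $i,\ i^-,\ (i^-)^-,\dots$ the exposures sum to $\tau_i$, and all dimensions are at least $D_i$. Hence $\sqrt{D_i\tau_i}\le U$.

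Use the budget $c(t)=U/t+t^{-1/2}$. Then $D_i/c(\tau_i)\le U$ and $\sum_{t\le\tau_K}c(t)\lesssim U\log T$, so Theorem 3.1 gives regret $\tilde O(U)$. The oracle applies this result to each period separately. ∎

*Proof of Corollary 3.2.* The inequality $U^\circ\le U$ follows from $E_i\ge T_i$.

For the upper bound, take $D_i=D_i^\circ$ unless both $D_i^\circ>T^{1/3}$ and $T_i<T^{2/3}$. In that case take $D_i=1$, so that the approximation term is $T_i\le T^{1/6}\sqrt{D_i^\circ T_i}$.

If $T_i\ge T^{2/3}$, then $\sqrt{D_iE_i}\le T^{1/6}\sqrt{D_i^\circ T_i}$. All other periods have $D_i\le T^{1/3}$. By (D.1) and a geometric sum over $D$, their exposure terms total $O(T^{1/6}\sum_j\sqrt{T_j})$. Now (C.1) gives $U\lesssim T^{1/6}U^\circ$.

In the monotone case take $D_i=D_i^\circ$ for all $i$. For $i^-<j\le i$ we have $a_j(D_j)\ge a_i(D_j)\ge a_i(D_i)$. Therefore
$$\sqrt{D_iE_i}\le a_i(D_i)\sqrt{T_iE_i}\le a_i(D_i)E_i\le\sum_{i^-<j\le i}T_ja_j(D_j).$$
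Each $j$ appears at most once for each of the $O(\log T)$ values of $D_i$. The claim follows from (C.1). ∎

*Proof of Corollary 3.3.* **Sufficiency.** Let $m>\frac12$ and $c(t)=t^{m-1}$. Comparing $D$ with $E^{2m-1}$ shows that, for all $D,E\ge1$,
$$\max\{\sqrt{DE},\,DE^{1-m}\}\le E^m+D^{m/(2m-1)}.$$
By Theorem 3.1 and (D.1), any assignment with $D_i\le T$ gives
$$\mathcal R(\mathcal P)=\tilde O\Big(\sum_i\big(T_i^m+T_ia_i(D_i)+D_i^{m/(2m-1)}\big)\Big).$$
Put $\vartheta_i=md/(md+(2m-1)\alpha_i)$, and let $D_i$ be the largest power of two not exceeding $T_i^{\vartheta_i(2m-1)/m}$. The last two terms are then $O(FT_i^{\vartheta_i})$, as required.

**The oracle.** It restarts Algorithm 2 at each change, with $c(t)=t^{m-1}$. On a period of length $n$, Theorem 3.1 gives regret $\tilde O(n^m+FnD^{-\alpha/d}+Dn^{1-m})$, because $\sqrt{Dn}\le n^m+Dn^{1-m}$. Take $D\asymp n^{md/(\alpha+d)}$.

**Necessity.** Let $\theta$ be attainable. Since $U\ge\sqrt{\tau_K}$, we have $m\ge\frac12$. Fix $\alpha$ and put $\zeta=m+(2m-1)\alpha/d$, so that $\theta_m(\alpha)=\max\{m,m/\zeta\}$. We may assume $\zeta<1$.

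Take a small $\eta>0$ and an index $\alpha'$ with $\theta(\alpha')\le m+\eta$. Below, constants may depend on these choices and on the strategies, but not on $T$. Linear functions bounded by $1$ have bounded $\|\cdot\|_{\alpha'}$-norm, so the regret on them is at most some $B\asymp T^{m+2\eta}$. Thus Theorem 3.2(b) applies with $c(t)=B/t+t^{-1/2}$.

Put $D^*=T^{2m-1+5\eta}$ and $n=\lceil T^{m+3\eta}(D^*)^{\alpha/d}\rceil$. For small $\eta$ and large $T$ we have $n\le T/2$. Consider the profile
$$\big((\lfloor T/2\rfloor,\alpha',1),\ (n,\alpha,1)\big).$$
If $D_2\le D^*$, then $n\,a_2(D_2)\ge T^{m+3\eta}$. Otherwise $D_2/c(\tau_2)\gtrsim T^{m+3\eta}$. Hence $U_c\gtrsim T^{m+3\eta}$, and attainability forces
$$\frac{T^{m+3\eta}}{\log^3T}\lesssim T^{m+2\eta}+T^\eta n^{\theta(\alpha)}.$$
Letting $T\to\infty$ gives
$$\theta(\alpha)\ge\frac{m+2\eta}{\zeta+3\eta+5\eta\alpha/d}.$$
Now let $\eta\to0$ to obtain $\theta(\alpha)\ge m/\zeta$.

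Finally, $\theta_{1/2}\equiv1$, which is incompatible with $\inf\theta=\frac12$. So $m>\frac12$. ∎

## E Properties of Matérn balls

The Matérn kernel with lengthscale $l$ has spectral density proportional to $(2\alpha/l^2+|\omega|^2)^{-\alpha-d/2}$, with a factor continuous in $\alpha$ [19, Section 4.2]. By the Fourier description of an RKHS and the restriction theorem [20, Chapter 10],
$$\|f\|_\alpha^2\asymp\inf_{g|_{\mathcal X}=f}\int|\hat g(\omega)|^2(1+|\omega|^2)^{\alpha+d/2}\,d\omega,\tag{E.1}$$
uniformly over $\alpha\in\mathsf A$. We include proofs of two standard consequences.

**Lemma E.1.** Let $f\in\mathcal F(\alpha,F)$ and $r_0=\lceil\max\mathsf A\rceil$. On each cube of Algorithm 1, $f$ is within $C\min\{1,FD^{-\alpha/d}\}$ of a polynomial of degree at most $r_0$.

*Proof.* The zero polynomial has error at most $1$. For the other bound, let the cube have side $w\le2D^{-1/d}$, and take a nearly optimal extension $g$ in (E.1).

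In the Fourier inversion formula for $g$, replace $e^{\mathrm i\langle\omega,x\rangle}$ by its Taylor polynomial of degree $r_0$ at the centre of the cube when $|\omega|\le1/w$, and by zero otherwise. Take the real part. By Cauchy–Schwarz, the error on the cube is at most
$$C\int|\hat g(\omega)|\min\{1,w|\omega|\}^{r_0+1}d\omega\lesssim F\Big(\int\frac{\min\{1,w|\omega|\}^{2r_0+2}}{|\omega|^{2\alpha+d}}\,d\omega\Big)^{1/2}\lesssim Fw^\alpha.\qquad∎$$

**Lemma E.2.** There are sets and functions with the properties listed at the start of Appendix C.

*Proof.* Take disjoint open cubes $Q_1,\dots,Q_D\subset[\frac12,1]^d$ of side $w=1/(2\lceil D^{1/d}\rceil)$. Let $\phi_k$ be a translated and rescaled copy of a fixed smooth bump, supported in $Q_k$, with $0\le\phi_k\le1=\max\phi_k$. Scaling in (E.1) gives $\|\phi_k\|_\alpha\lesssim w^{-\alpha}\lesssim D^{\alpha/d}$.

Put $g_0(x)=-2hx_1$ and $g_k=g_0+3h\phi_k$. Then $\max g_0=0$, and $g_0\le-h$ on the cubes. Also $\max g_k\ge h$, and $g_k\le0$ outside $Q_k$. This gives the two statements about regret.

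Finally, $\|g_0\|_\alpha\lesssim h$ and $\|g_k\|_\alpha\lesssim hD^{\alpha/d}$, and all the functions are bounded by $3h$. The membership statements follow for a small enough constant $\kappa$. ∎
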